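# A short proof of the SOC-convexity and SOC-monotonicity results for the inverse and fractional powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** J.-S. Chen proved in 2006 that, for second-order cones (SOCs) of every dimension, $1/t$ is SOC-convex and $-1/t$ is SOC-monotone on $(0,\infty)$. We derive both statements from one identity. Any two interior points of the cone are positive combinations of a common pair of boundary vectors, and in the resulting coordinates inversion takes the reciprocal of each coordinate. The two vector inequalities then follow from the corresponding inequalities for positive numbers. The proof uses no matrices, derivatives, Jordan products or cone automorphisms. A classical integral gives the SOC-monotonicity and SOC-concavity of $t^r$ on $[0,\infty)$ for $0\le r\le 1$. We also determine when the convexity inequality for the inverse is strict.

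*Keywords:* Second-order cone; SOC-convex function; SOC-monotone function; Inverse; Fractional power

*Mathematics Subject Classifications:* 26A48; 26A51; 26B25; 90C25

## 1. Introduction

For $n\ge 2$, the second-order cone (SOC) is the closed convex cone

$$\mathcal K^n=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1} : x_1\ge\|x_2\|\}.$$

It orders $\mathbb R^n$: the relation $x\succeq y$ means $x-y\in\mathcal K^n$, and $x\succ y$ means $x-y\in\operatorname{int}(\mathcal K^n)$. Given $x$, choose a unit vector $w$ with $x_2=\|x_2\|w$. The *spectral values* and *spectral vectors* of $x$ are

$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^iw\big),\qquad i=1,2,$$

so that $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$. A real function $f$ defined at $\lambda_1$ and $\lambda_2$ acts on $x$ by

$$f^{\rm soc}(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}.\tag{1}$$

Such maps occur in algorithms for SOC programs and complementarity problems [4,6].

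Chen [3] asked which functions $f$ make $f^{\rm soc}$ monotone or convex for the order $\succeq$. That paper designates no main theorem. Its central result, and the one with the longest proof, is Proposition 3.3: *on $(0,\infty)$, the function $-1/t$ is SOC-monotone and $1/t$ is SOC-convex.* We know of three earlier routes to this result.

- **Direct computation.** Chen treats the two assertions separately. For convexity, he controls the first component of the midpoint difference by a Hessian and a Schur complement, and its determinant by a long expansion.
- **Reduction to matrices.** Chen, Chen, Pan and Zhang [5] (for continuously differentiable $f$) and Pan, Chiang and Chen [8] (for continuous $f$) identified the two SOC properties with matrix monotonicity and matrix convexity of order two. More directly, one can place two given vectors in a Jordan subalgebra that embeds in the symmetric $2\times2$ matrices. Either way, one needs both the reduction and the inequalities for the matrix inverse [2, Chapter V].
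- **Quadratic representation.** Wang and Wang [9, proof of Proposition 4] prove convexity of the inverse in every unital JB-algebra by moving one of the two points to the unit. Their argument is brief and more general than ours. It relies on the facts that quadratic representations preserve the cone and are compatible with inversion, quoted from [1]. Order reversal is quoted separately.

In this article we prove the full result from the definitions. Instead of normalizing or embedding the two vectors, we work in a plane that contains them. That plane cuts the cone in a wedge, and in coordinates along the edges of the wedge the determinant is a constant times the product of the coordinates. This one-line computation gives both assertions, for all weights and all dimensions, with no matrix inequality or Jordan identity left to supply. The whole proof consists of formula (2), Lemma 2.1 and Proposition 3.1. Chen's results on $t/(\tau+t)$, $t^{1/2}$ and $t^r$ [3, Propositions 3.4, 3.6 and 3.7] follow in the rest of section 3. Section 4 treats equality and strictness.

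The ingredients have precedents. Our coordinates are the familiar light-cone coordinates of a Lorentzian plane, and they play the role that simultaneous diagonalization plays for matrices. The closest work we know is that of Lemmens, Roelands and van Imhoff [7, Lemma 2.3 and proof of Proposition 2.4]. They consider a bijection of the interior of a strictly convex cone that is homogeneous of degree $-1$ and reverses the order in both directions. Using the Hilbert and Thompson metrics, they show that on planar sections it takes reciprocals of suitable coordinates. The form of our identity (4) is therefore known, as a consequence of order reversal. Our contribution is to verify it directly and use it to prove order reversal and convexity together. The passage from the inverse to powers by integration is classical; see [2, Chapter V] and [9, section 4].

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $e=(1,0,\dots,0)$. For $n=1$ the cone is $[0,\infty)$ and the results of section 3 are familiar facts about real numbers, so we assume $n\ge2$.

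## 2. The inverse and planar sections of the cone

For $x=(x_1,x_2)$, put

$$\bar x=(x_1,-x_2),\qquad \det(x)=x_1^2-\|x_2\|^2=\lambda_1\lambda_2 .$$

The map $x\mapsto\bar x$ is linear. By definition, $x\succeq0$ if and only if $x_1\ge0$ and $\det(x)\ge0$. For $x\succ0$, let $x^{-1}$ denote the vector (1) with $f(t)=1/t$. Then

$$x^{-1}=\frac{\lambda_2u^{(1)}+\lambda_1u^{(2)}}{\lambda_1\lambda_2}=\frac{\bar x}{\det(x)}.\tag{2}$$

The spectral decomposition of $x\succ0$ comes from a diameter of the unit ball through $x_2/x_1$. Two points of the ball need not lie on a common diameter, but they always lie on a common chord, and for the inverse a chord is enough.

**Lemma 2.1** *Let $x\succ0$ and $y\succ0$. There are distinct unit vectors $a,b\in\mathbb R^{n-1}$ such that the following hold with $p=(1,a)$, $q=(1,b)$ and $\delta=\|a-b\|^2>0$.*

(a) *Both $x$ and $y$ are linear combinations of $p$ and $q$ with positive coefficients.*

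(b) *For all $\alpha,\beta\in\mathbb R$,*
$$\det(\alpha p+\beta q)=\delta\alpha\beta,\tag{3}$$
*and $\alpha p+\beta q\succeq0$ if and only if $\alpha,\beta\ge0$.*

(c) *For all $\alpha,\beta>0$,*
$$(\alpha p+\beta q)^{-1}=\frac1\delta\left(\frac1\alpha\,\bar q+\frac1\beta\,\bar p\right).\tag{4}$$

*Proof* (a) The points $x_2/x_1$ and $y_2/y_1$ lie in the open unit ball of $\mathbb R^{n-1}$. Take any line containing both. It meets the unit sphere in two distinct points $a$ and $b$, and the two given points lie strictly between them. Hence $x/x_1$ and $y/y_1$ lie strictly between $p$ and $q$.

(b) Since $\|a\|=\|b\|=1$,
$$\det(\alpha p+\beta q)=(\alpha+\beta)^2-\|\alpha a+\beta b\|^2=2\alpha\beta\big(1-\langle a,b\rangle\big)=\delta\alpha\beta .$$
Thus $\alpha p+\beta q\succeq0$ means $\alpha+\beta\ge0$ and $\alpha\beta\ge0$, that is, $\alpha,\beta\ge0$.

(c) By (2) and (3), the inverse is $(\alpha\bar p+\beta\bar q)/(\delta\alpha\beta)$. ∎

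## 3. SOC-convexity and SOC-monotonicity of the inverse and powers

We recall the notions of [3] for the two intervals that we need.

**Definition 3.1** Let $J$ be $(0,\infty)$ or $[0,\infty)$, and let $f:J\to\mathbb R$. The domain of $f^{\rm soc}$ is then $\operatorname{int}(\mathcal K^n)$ or $\mathcal K^n$, respectively.

(a) The function $f$ is *SOC-monotone* on $J$ if, for every $n$ and all $x,y$ in this domain, $x\succeq y$ implies $f^{\rm soc}(x)\succeq f^{\rm soc}(y)$.

(b) It is *SOC-convex* on $J$ if, for every $n$, all $x,y$ in this domain and all $\theta\in[0,1]$,
$$(1-\theta)f^{\rm soc}(x)+\theta f^{\rm soc}(y)\succeq f^{\rm soc}\big((1-\theta)x+\theta y\big).$$
It is *SOC-concave* if $-f$ is SOC-convex.

We can now prove the main result, which is [3, Proposition 3.3].

**Proposition 3.1**

(a) *The function $-1/t$ is SOC-monotone on $(0,\infty)$.*

(b) *The function $1/t$ is SOC-convex on $(0,\infty)$.*

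*Proof* Let $x,y\succ0$. By Lemma 2.1(a), write $x=\alpha p+\beta q$ and $y=\alpha'p+\beta'q$ with positive coefficients. Note that $\bar p=(1,-a)$ and $\bar q=(1,-b)$ belong to $\mathcal K^n$.

(a) If $x\succeq y$, then $\alpha\ge\alpha'$ and $\beta\ge\beta'$ by Lemma 2.1(b). Hence, by (4),
$$y^{-1}-x^{-1}=\frac1\delta\left(\frac1{\alpha'}-\frac1\alpha\right)\bar q+\frac1\delta\left(\frac1{\beta'}-\frac1\beta\right)\bar p\succeq0 .$$

(b) Let $\theta\in[0,1]$ and $z=(1-\theta)x+\theta y$. Applying (4) to $x$, $y$ and $z$ gives
$$(1-\theta)x^{-1}+\theta y^{-1}-z^{-1}=\frac{\Delta(\alpha,\alpha')\,\bar q+\Delta(\beta,\beta')\,\bar p}{\delta},\tag{5}$$
where, for $s,t>0$,
$$\Delta(s,t):=\frac{1-\theta}{s}+\frac\theta t-\frac1{(1-\theta)s+\theta t}.$$
The real function $1/t$ is convex on $(0,\infty)$, so $\Delta\ge0$ and the vector (5) lies in $\mathcal K^n$. ∎

The next two propositions follow by the standard steps of translation and integration.

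**Proposition 3.2** *For each $\tau>0$, the function $g_\tau(t)=t/(\tau+t)$ is SOC-monotone and SOC-concave on $[0,\infty)$.*

*Proof* Let $x\succeq0$. The vector $x+\tau e$ has the same spectral vectors as $x$, and its spectral values are $\lambda_i+\tau>0$. Since $g_\tau(t)=1-\tau/(t+\tau)$ and $u^{(1)}+u^{(2)}=e$, formula (1) gives
$$g_\tau^{\rm soc}(x)=e-\tau(x+\tau e)^{-1}.$$
Translation by $\tau e$ preserves the order and convex combinations, so Proposition 3.1 yields both claims. ∎

**Proposition 3.3** *For $0\le r\le1$, the function $f(t)=t^r$ (with $t^0\equiv1$) is SOC-monotone and SOC-concave on $[0,\infty)$.*

*Proof* For $r=0$ and $r=1$, the vector $f^{\rm soc}(x)$ is $e$ and $x$, respectively, and the claims are clear. Let $0<r<1$. The constant $c=\int_0^\infty\sigma^{r-1}(1+\sigma)^{-1}\,d\sigma$ is finite and positive, and
$$t^r=\frac1c\int_0^\infty g_\tau(t)\,\tau^{r-1}\,d\tau\qquad(t\ge0).$$
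Indeed, for $t>0$ this is the substitution $\tau=t\sigma$, and for $t=0$ both sides vanish. Inserting it in (1), we obtain the absolutely convergent integral
$$f^{\rm soc}(x)=\frac1c\int_0^\infty g_\tau^{\rm soc}(x)\,\tau^{r-1}\,d\tau\qquad(x\succeq0).$$
If $h=(h_1,h_2)$ is integrable with values in $\mathcal K^n$, then $\int h\in\mathcal K^n$, because $\|\int h_2\|\le\int\|h_2\|\le\int h_1$. Integrating the two inequalities of Proposition 3.2 against $c^{-1}\tau^{r-1}d\tau$ therefore gives the same inequalities for $f$. ∎

*Remark 3.1* The proof of [3, Proposition 3.7] takes the SOC-monotonicity of the square root as known and uses induction over dyadic exponents. As printed, the step for $r$ invokes the statement for $2r$, which lies outside $[0,1]$ when $r>1/2$. The argument above avoids this step and includes the square root as a special case.

## 4. Characterization of equality and strict inequality

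Nothing in this section is needed for the preceding proofs. Since (5) is an exact formula, it also tells us where in the cone the difference lies.

**Proposition 4.1** *Let $n\ge2$, $x,y\succ0$ and $0<\theta<1$. Put $z=(1-\theta)x+\theta y$ and $d=(1-\theta)x^{-1}+\theta y^{-1}-z^{-1}$. Then*

(a) *$d=0$ if and only if $x=y$.*

(b) $\displaystyle \det(d)=\frac{\theta^2(1-\theta)^2\det(x-y)^2}{\det(x)\det(y)\det(z)}$.

(c) *$d\succ0$ if and only if $\det(x-y)\ne0$.*

*Proof* We keep the notation of the proof of Proposition 3.1. Over a common denominator,
$$\Delta(s,t)=\frac{\theta(1-\theta)(s-t)^2}{st\,\big((1-\theta)s+\theta t\big)}.\tag{6}$$

(a) The vectors $\bar p$ and $\bar q$ are linearly independent. By (5) and (6), $d=0$ exactly when $\alpha=\alpha'$ and $\beta=\beta'$.

(b) By (3) and (5), $\det(d)=\det(\bar d)=\Delta(\alpha,\alpha')\Delta(\beta,\beta')/\delta$. Write $z=\alpha''p+\beta''q$. Then (6) gives
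$$\det(d)=\theta^2(1-\theta)^2\,\frac{\big(\delta(\alpha-\alpha')(\beta-\beta')\big)^2}{(\delta\alpha\beta)(\delta\alpha'\beta')(\delta\alpha''\beta'')},$$
and (3) identifies the four determinants.

(c) Since $d\succeq0$, we have $d\succ0$ exactly when $\det(d)>0$. Now apply (b). ∎

Taking $\theta=1/2$ in (b) and using $\det(x-y)=2\det(x)+2\det(y)-\det(x+y)$, we get
$$\det(2d)=\frac{\big(\det(x+y)-2\det(x)-2\det(y)\big)^2}{\det(x)\det(y)\det(x+y)}.$$
This is the identity reached by expansion at the end of the proof of [3, Proposition 3.3]. Finally, the following example shows that $d$ can be a nonzero boundary vector.

*Example 4.1* In $\mathbb R^3$, take $p=(1,1,0)$ and $q=(1,0,1)$, so that $\delta=2$. Let $x=3p+q=(4,3,1)$, $y=p+q=(2,1,1)$ and $\theta=1/2$. Then $\Delta(3,1)=1/6$ and $\Delta(1,1)=0$, so (5) gives $d=\bar q/12$. This agrees with direct evaluation by (2):
$$d=\tfrac1{12}(4,-3,-1)+\tfrac14(2,-1,-1)-\tfrac14(3,-2,-1)=\tfrac1{12}(1,0,-1).$$
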